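\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\title{Adaptive Price Lists under Random Payment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many questions an adaptive multiple price list needs when one of the questions asked is drawn uniformly at random and paid. Echenique and Prasad showed that binary search can be manipulated under this rule, and left open whether it can be repaired. We answer their question for expected utility subjects whose certainty equivalent for an even chance of one dollar lies in $[1/4,1/2]$ and is to be learned to within $\eps$.

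Under constant relative risk aversion, a randomized repair is exactly incentive compatible and asks $O(\log(1/\eps))$ questions. For the two-parameter family of linear plus exponential utilities, no design that is exactly incentive compatible and always accurate saves even one question, in the worst case, over the fixed list. If lying is allowed to gain up to $\tau$, the optimal number of questions is $\Theta(K\log(1/\eps)/\log K)$. Here $K$, capped at $1/\eps$, has order $1/\tau$ for increasing utilities, $\tau^{-1/(2r-2)}$ for utilities whose first $r\ge2$ derivatives alternate in sign, and $\log^2(1/\tau)$ when all derivatives alternate.
\end{abstract}

\section{Introduction}

We ask how much an experimenter can gain from adaptivity if she keeps the customary payment rule. Alice wants to know the sure amount $c$ that Bob regards as equivalent to a lottery $L$. She asks him questions of the form ``$x$ dollars or $L$?'' At the end she draws one of them uniformly and gives Bob what he chose. A fixed list of amounts \cite{HL02} leaves Bob no reason to lie \cite{ACH18}, but it takes on the order of $1/\eps$ questions to find $c$ to within $\eps$. Binary search takes about $\log_2(1/\eps)$ questions. Under binary search, however, a rejection is followed by better offers, and Bob can profit by rejecting an offer that he likes.

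Echenique and Prasad \cite[Section 3.2]{EP20} exhibit such a manipulation and leave open whether this scheme can be modified to be incentive compatible. They reach logarithmic complexity by another route. They assume that $c$ determines Bob's whole utility function, replace uniform payment by rapidly decaying payment probabilities, and invert Bob's untruthful best response.

There is a natural repair to try. After the search, Alice can make extra offers that compensate Bob for the good offers that his honesty cost him. The difficulty is that she must compensate him in utility, and the search tells her only one number about his utility function. We show that the cost of the best repair is governed by how well the value of one offer can be reproduced by a combination of others. The resulting lower bounds apply to all adaptive price lists with uniform payment, whether or not they have this form.

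The manipulability of chained questions has been known at least since \cite{Har86}. Iterated price lists \cite{AHLR06} refine a short list around the switching point, and our designs begin with a search of this kind. The Prince method \cite{JBB+21} prevents manipulation by fixing the paid choice problem before the experiment starts. Like the mechanisms of \cite{EP20}, it gives up uniform payment over the questions asked. Work on repeated posted prices \cite{ARS13} treats a similar interaction, with quasilinear buyers and a revenue objective. In that setting, Kalinin \cite{Kal18} mixes rare adaptive prices with other prices that sustain incentives, an idea that our designs share. We know of no earlier lower bound for our problem beyond the counting bound $\Omega(\log(1/\eps))$.

Several of our tools are classical. The lower bounds use an approximate form of Myerson's payment identity \cite{Mye81}, Jackson's kernel, and the counting argument of the egg-dropping puzzle. The upper bounds use the quadratic scoring rule \cite{Sav71}, the Becker--DeGroot--Marschak mechanism \cite{BDM64}, and Legendre polynomials.

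\subsubsection*{Summary of results}

Throughout, $L$ pays $0$ or $1$ with equal probability. The agent maximizes expected utility, normalized by $u(0)=0$ and $u(1)=1$, and has $c\in[1/4,1/2]$. Designs may be randomized, they pay a uniformly random question, and their length is measured in the worst case. Formal definitions are in Section~\ref{sec:model}.

Our first result concerns exact incentive compatibility. The answer to the question of \cite{EP20} is yes for their leading example, constant relative risk aversion (CRRA). It is no for a standard family with two parameters, the linear plus exponential utilities of Bell \cite{Bel88}. For comparison, the fixed list needs $\lceil 1/(8\eps)\rceil-1$ questions.

\begin{theorem}\label{thm:exact}
Let $0<\eps\le 1/16$.
\begin{enumerate}
\item[(a)] There is a design of length $O(\log(1/\eps))$ that is exactly incentive compatible for CRRA utilities. Every best response of such an agent yields an estimate within $\eps$ of $c$.
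\item[(b)] A design that is exactly incentive compatible for linear plus exponential utilities, and learns a truthful agent's $c$ to within $\eps$ with probability at least $1-\delta$, has length at least
\[(1-2\delta)\left(\lceil 1/(8\eps)\rceil-1\right).\]
\end{enumerate}
\end{theorem}

Our main result gives the full tradeoff when the agent may gain up to $\tau$ by lying. Let $\U_1$ be the class of all increasing utilities. For $r\ge 2$, let $\U_r$ consist of the smooth ones whose first $r$ derivatives alternate in sign. Thus $\U_2$ expresses risk aversion, and $\U_3$ adds prudence. The class $\U_\infty$ expresses mixed risk aversion \cite{CP96}. It contains the concave power and exponential utilities, with any nonnegative background wealth, and Bell's family $\B$.

Write $T_\U(\eps,\tau)$ for the least length of a design that learns a truthful agent's $c$ to within $\eps$ with probability at least $2/3$, and in which no agent in $\U$ gains more than $\tau$ by lying.

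\begin{theorem}\label{thm:main}
For $0<\eps,\tau\le1/16$ and each class $\U$ in the table,
\[
T_\U(\eps,\tau)=\Theta\left(\frac{K^*\log(1/\eps)}{\log K^*}\right),
\qquad K^*=2+\min\{1/\eps,\;K_\U(\tau)\}.
\]
The implied constants depend only on the class.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
\text{class }\U & K_\U(\tau) & \text{order of }T_\U(\eps,\eps^2)\\ \hline
\U_1 & 1/\tau & 1/\eps\\
\U_r,\ 2\le r<\infty & \tau^{-1/(2r-2)} & \eps^{-1/(r-1)}\\
\B\subseteq\U\subseteq\U_\infty & \log^2(1/\tau) & \log^3(1/\eps)/\log\log(1/\eps)
\end{array}
\]
\end{theorem}

In other words, incentive compatibility costs as much as an iterated price list with $K^*$ rows in each round. The last column takes $\tau=\eps^2$, which is the order of what a smooth agent loses by misreporting by a few rows in the fixed list. At that tolerance, risk aversion alone permits only a constant-factor saving. Each further sign restriction improves the exponent.

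Finally, the lower bounds concern truthful answers and do not extend to inference from untruthful ones. Proposition~\ref{prop:structural} gives a design with uniform payment and $O(\log(1/\eps))$ questions in which every best response of every agent in $\U_1$ reveals $c$ to within $\eps$. So the structural method discussed in \cite{EP20} can be exponentially faster than every truthful design.

\section{Example: Repairing a two-step search}

Suppose that Alice first offers $3/8$. If Bob accepts she offers $5/16$, and if he rejects she offers $7/16$. A Bob with $c=3/8$ is indifferent on the first question, but he strictly prefers to reject, because $7/16$ is worth more to him than $L$. A Bob with $c$ slightly below $3/8$ will therefore lie.

Alice can add a third question. After an initial acceptance she offers $1$ with probability $p$, and in all other cases she offers $0$. The Bob with $c=3/8$ is now indifferent between the two branches exactly when
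\[
p\left(u(1)-\tfrac12\right)=u(7/16)-\tfrac12 .
\]
If Bob has CRRA utility, then $c=3/8$ determines $u$, and $p\approx0.115$. If his utility is linear on each side of $3/8$, he needs $p=0.1$. No value of $p$ suits both. Alice could satisfy both by offering $7/16$ itself as the compensation, but then she has asked the entire list. Theorem~\ref{thm:exact}(b) shows that this obstruction cannot be avoided.

\section{Exact Incentive Compatibility}

\subsection{The model}\label{sec:model}

A \emph{utility} is a continuous, strictly increasing function $u:[0,1]\to[0,1]$ with $u(0)=0$ and $u(1)=1$. Its certainty equivalent $c$ solves $u(c)=1/2$. We call $g(x)=u(x)-1/2$ the \emph{gain} from receiving $x$ in place of $L$. The following classes include only utilities with $c\in I=[1/4,1/2]$.
\begin{itemize}
\item $\U_1$ contains all such utilities.
\item For $r\ge2$, $\U_r$ contains those that are smooth on $(0,1]$ and satisfy $(-1)^{j-1}u^{(j)}\ge0$ for $1\le j\le r$. We put $\U_\infty=\bigcap_r\U_r$.
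\item The CRRA utilities are $x^\sigma$ with $\sigma\in[1/2,1]$.
\item $\B$ contains those of the form $(1-b)x+b\,v_\lambda(x)$, where $b\in[0,1]$, $\lambda>0$, and $v_\lambda(x)=(1-e^{-\lambda x})/(1-e^{-\lambda})$.
\end{itemize}

A \emph{design of length $T$} is a measurable, possibly randomized procedure that makes between $1$ and $T$ offers $x\in[0,1]$ and then outputs an estimate of $c$. The agent accepts or rejects each offer. Both the offers and the stopping time may depend on his earlier answers. One of the questions asked is then drawn uniformly. The agent receives its amount if he accepted it, and $L$ otherwise.

A \emph{strategy} is any rule, possibly randomized, for answering given the history. The \emph{truthful} strategy accepts $x$ if and only if $x\ge c$.

\begin{definition}
A design \emph{$(\eps,\delta)$-learns} if, for every $c\in I$, truthful answers yield an estimate within $\eps$ of $c$ with probability at least $1-\delta$. It is \emph{$\tau$-incentive compatible} ($\tau$-IC) for $\U$ if no strategy gives an agent with $u\in\U$ an expected utility more than $\tau$ above that of the truthful strategy. Exact incentive compatibility means $\tau=0$.
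\end{definition}

Incentives are thus measured in expected utility, as in Section 3 of \cite{EP20}. Our upper bounds hold against all strategies. Our lower bounds use only strategies that imitate another certainty equivalent.

If a design always asks exactly $T$ questions, the agent's expected utility is $1/2$ plus $1/T$ times his expected \emph{total gain}, the sum of $g(x)$ over the offers that he accepts. The fixed list cuts $I$ into $\lceil1/(8\eps)\rceil$ equal intervals, offers each interior cut point, and outputs a midpoint. It $(\eps,0)$-learns and is $0$-IC for $\U_1$.

\subsection{Binary search with compensation}

For a CRRA agent, offers of $1/2$ and $1$ suffice to implement a scoring rule.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Index the CRRA utilities by $z=g(1/2)=2^{-\sigma}-1/2$. This parameter ranges over a closed interval inside $[0,1/4]$, and $c$ is a strictly decreasing function of it. The gain $g_z(x)$ is smooth in $(z,x)$ for $x\in I$. Let the integer $M$ bound the absolute values of $g_z(x)$ and of its first two derivatives in $z$, for all $x\in I$.

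Run binary search on $I$ for $a=\lceil\log_2(1/(8\eps))\rceil$ rounds. Each sequence $j$ of answers gives a closed interval of certainty equivalents, whose midpoint we output. Let $Z_j$ be the corresponding interval of values of $z$. Let $A_j(z)$ be the sum of $g_z(x)$ over the offers accepted in $j$. The function
\[f_j(z)=Maz^2-A_j(z)\]
is strictly convex. Let $\alpha_j+\beta_jz$ be the affine function that agrees with $f_j$ at the endpoints of $Z_j$. The bounds on $A_j$ and $A_j'$ give $|\alpha_j|,|\beta_j|\le2Ma$.

After the answers $j$, make $12Ma$ independent offers from $\{0,1/2,1\}$. Choose their distribution so that the expected number of offers of $1$ is $2(\alpha_j+2Ma)$, and that of offers of $1/2$ is $\beta_j+2Ma$. Answers to these offers affect nothing else, so it is optimal to answer them truthfully. Hence the best expected total gain of an agent $z$ who answers $j$ is
\[
A_j(z)+\alpha_j+\beta_jz+2Ma(1+z)
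=\bigl[\alpha_j+\beta_jz-f_j(z)\bigr]+Maz^2+2Ma(1+z).
\]
Only the bracket depends on $j$. By strict convexity it is positive in the interior of $Z_j$, zero at the endpoints, and negative outside. The optimal sequences $j$ are therefore exactly those with $z\in Z_j$, and they include the truthful one.
\end{proof}

\subsection{With two parameters, the fixed list is optimal}\label{sec:exactlb}

Fix a design of length $T$ that is $\tau$-IC for a class $\U\supseteq\B$. We allow $\tau>0$ for later use. Let $\mu_c(A)$ be the probability that a truthful agent with certainty equivalent $c$ is paid an accepted offer that lies in $A$. The measure $\mu_c$ is supported on $[c,1]$. Write $m(c)\le1$ for its mass.

Each question asked is paid with probability at least $1/T$, so
\begin{equation}\label{eq:count}
\E_c[\text{number of accepted offers in }A]\le T\mu_c(A).
\end{equation}
This is the only use that our lower bounds make of uniform payment.\footnote{They therefore hold for any rule that pays one question and gives each question asked a probability of at least $1/T$, conditional on the transcript.} An agent in $\U$ with gain $g$ and certainty equivalent $c$ can imitate any $c'\in I$, so
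\begin{equation}\label{eq:ic}
\int g\,d(\mu_c-\mu_{c'})\ge-\tau .
\end{equation}

Call a concave utility $v$ \emph{admissible} if $v(1/4)\ge1/2$ and $\U$ contains every mixture $(1-b)x+b\,v(x)$, $b\in[0,1]$, whose certainty equivalent lies in $I$. Every $v_\lambda$ with $\lambda\ge3$ is admissible. The next lemma says that, as far as admissible functions can detect, lowering the certainty equivalent slightly only adds mass near $c$.

\begin{lemma}\label{lem:step}
Let $\gamma>0$ and $1/4\le c<c'\le1/2-\gamma$. Put $h=c'-c$, $\Delta=\mu_c-\mu_{c'}$, and $q=m(c)-m(c')$. Then $hq\ge-4\tau$, and every admissible $v$ satisfies
\[
\left|\int v\,d\Delta-v(c)\,q\right|\le\frac3\gamma\,(h|q|+\tau).
\]
\end{lemma}

\begin{proof}
The mixture with weight $b=(1/2-c)/(v(c)-c)\in[\gamma,1]$ has certainty equivalent $c$. Its gain is
\[(1-b)(x-c)+b\,(v(x)-v(c)).\]
Take $v=v_\lambda$ and let $\lambda\to\infty$. The gain converges uniformly on $[1/4,1]$ to $(x-c)/(2-2c)$. The same holds with $c'$ in place of $c$. With $X=\int(x-c)\,d\Delta$, the two instances of \eqref{eq:ic} give
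\[X\ge-2\tau,\qquad X-hq\le2\tau.\]
Hence $hq\ge-4\tau$, and both $|X|$ and $|X-hq|$ are at most $h|q|+2\tau$.

Now fix an admissible $v$, with weights $b$ and $b'$ for $c$ and $c'$. Put $W=\int(v-v(c))\,d\Delta$. By \eqref{eq:ic},
\[
(1-b)X+bW\ge-\tau,\qquad
(1-b')(X-hq)+b'\bigl(W-(v(c')-v(c))q\bigr)\le\tau .
\]
Concavity makes $v$ $4$-Lipschitz on $[1/4,1]$. Therefore $|W|\le(h|q|+3\tau)/\gamma+4h|q|$. The claim follows because $\gamma\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Let $\tau=0$. By Lemma~\ref{lem:step}, $m$ is nonincreasing on $[1/4,1/2)$. Fix $c<c'$ in this interval and divide $[c,c']$ into $n$ equal steps $c=c_0<\dots<c_n=c'$. Let $\nu_n$ put mass $m(c_j)-m(c_{j+1})\ge0$ at $c_j$, for $j<n$. Summing the lemma over the steps, with $\gamma=1/2-c'$, gives
\[
\left|\int v_\lambda\,d(\mu_c-\mu_{c'}-\nu_n)\right|\le\frac{3}{\gamma n}\qquad(\lambda\ge3).
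\]
A subsequence of $\nu_n$ converges weakly to a nonnegative measure $\nu$ of mass $m(c)-m(c')$. The signed measure $\mu_c-\mu_{c'}-\nu$ annihilates the constants and all these $v_\lambda$. It therefore annihilates $e^{-3x}P(e^{-x})$ for every polynomial $P$. Such functions are dense in $C[0,1]$, so $\mu_c=\mu_{c'}+\nu$. As $\mu_{c'}$ has no mass below $c'$,
\begin{equation}\label{eq:exactlocal}
\mu_c([c,c'))\le m(c)-m(c').
\end{equation}

Suppose that $c'-c>2\eps$, and run the design on the two truthful agents with the same random coins. With probability at least $1-2\delta$ both estimates are accurate, and then the transcripts differ. The first difference occurs at an offer in $[c,c')$, which agent $c$ accepts. By \eqref{eq:count} and \eqref{eq:exactlocal},
\[1-2\delta\le T\,(m(c)-m(c')).\]
The interval $[1/4,1/2)$ contains $\lceil1/(8\eps)\rceil$ points with consecutive gaps greater than $2\eps$. Summing over the gaps proves the theorem.
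\end{proof}

\subsection{The structural method}

The bound disappears if the analyst is willing to ask for answers that contradict the agent's preferences.

\begin{proposition}\label{prop:structural}
For $\eps\le1/16$, there is a design of length $2\lceil\log_2(1/(8\eps))\rceil+2$ in which every best response of every agent in $\U_1$ yields an estimate within $\eps$ of $c$.
\end{proposition}

\begin{proof}
Let $a=\lceil\log_2(1/(8\eps))\rceil$, $N=2^a$, and $y_i=1/4+i/(4N)$. Two questions let the agent send one bit for free. Offer $1$, then offer $0$ if he accepted and $1$ if he rejected. The first answer is the bit, and his best total gain is $1/2$ for either value. Use $a$ such pairs to obtain a message $j\in\{1,\dots,N\}$, and output the midpoint of $[y_{j-1},y_j]$.

Next draw $i$ uniformly from $\{1,\dots,N-1\}$. If $i<j$, offer $0$ and then $1$. If $i\ge j$, offer $y_i$, followed by $1$ if he accepts and $0$ if he rejects. In the latter case acceptance yields $g(y_i)+1/2>0$, so he accepts. His best expected total gain from message $j$ is thus a constant plus $\frac1{N-1}\sum_{i=j}^{N-1}g(y_i)$. This is maximized exactly when $y_{j-1}\le c\le y_j$.
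\end{proof}

\section{Approximate Incentive Compatibility}

We now prove Theorem~\ref{thm:main}. Constants in this section may depend on the class $\U$. We write $g_+=\max(g,0)$ and $g_-=\max(-g,0)$.

\subsection{A mechanism based on offsetting offers}

The design searches from below, so that the agent accepts only one offer in each round. It then makes random offers, from which it removes a combination of amounts worth nearly as much as each accepted offer. The combination is given by the following kernel. Property (iii) accounts for the agent's freedom to reject the random offers.

\begin{lemma}\label{lem:kernel}
Let $k\ge0$ be an integer, $K>0$, and $w=(k+1)^2/K$. There is a function $\kappa$, vanishing outside $[0,w]$, such that
\begin{enumerate}
\item[(i)] $|\kappa|\le K$, and so $\int|\kappa|\le(k+1)^2$;
\item[(ii)] $\int P(t)\kappa(t)\,dt=P(0)$ for every polynomial $P$ of degree at most $k$;
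\item[(iii)] $F(t):=\int_0^t\kappa\ge\rho_k\min\{Kt,1\}$ for all $t\ge0$, where $\rho_k>0$ depends only on $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Legendre polynomials $P_j$ are orthogonal on $[-1,1]$, with $\int P_j^2=2/(2j+1)$ and $P_j(1)=1$. For $j\ge1$ they satisfy $|P_j|<1$ on $(-1,1)$ and $(2j+1)P_j=P_{j+1}'-P_{j-1}'$ \cite{Sze75}. On $[0,w]$ put
\[\kappa(t)=\frac1w\sum_{j=0}^k(2j+1)P_j(1-2t/w).\]
Then (i) is immediate and (ii) follows from orthogonality. Telescoping gives
\[F(t)=1-\tfrac12(P_k+P_{k+1})(1-2t/w)\qquad(0\le t\le w).\]
For fixed $k$ this is a fixed polynomial in $t/w$. It is positive for $0<t\le w$ and has positive derivative at $0$. Since $F=1$ beyond $w$, (iii) follows.
\end{proof}

Fix integers $k\ge0$ and $K\ge\max\{8,3(k+1)^2\}$. Put $a=\lceil\log(1/\eps)/\log K\rceil$ and $\theta_i=K^{1-i}$. Write $[y]$ for the unit mass at $y$. The design asks exactly $4aK$ questions.

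\begin{enumerate}
\item Draw $\xi$ uniformly from $[0,1]$, and let $G_i=\xi+K^{-i}\mathbb{Z}$.
\item For $i=1$ to $a$:
\begin{enumerate}
\item List the points of $G_1\cap[1/4,\,1/2+1/K)$ if $i=1$, and those of $G_i\cap(x_{i-1}-K^{1-i},\,x_{i-1}]$ if $i>1$.
\item Offer them in increasing order until one is accepted, and call it $x_i$. Pad the round to $K$ questions with offers of $0$.
\item If none is accepted, abort: offer $0$ in all remaining questions of the design and output $1/2$.
\end{enumerate}
\item For $i=1$ to $a$, form the measure on $[0,1]$
\[
\Lambda_i=[1]+\theta_i\sum_{y\in G_i\cap(x_i,1]}[y]+\bigl(K-(1-\theta_i)\,\kappa(y-x_i)\bigr)\,dy .
\]
Make $3K$ independent offers from $\Lambda_i/(3K)$, with the remaining probability placed on $0$.
\item Output $x_a$.
\end{enumerate}

Every $x_i$ lies in $[1/8,5/8]$, and $w\le1/3$, so the shifted kernel is supported in $[1/8,1]$. The measure $\Lambda_i$ is nonnegative by (i), and its mass is at most $2K+1$. For a truthful agent, $x_i$ is the least point $x_i^*$ of $G_i$ that is at least $c$. The design therefore $(\eps,0)$-learns.

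For $x\in[1/8,5/8]$, define the error of the offset by
\[e(x)=g(x)-\int g(x+t)\kappa(t)\,dt.\]

\begin{proposition}\label{prop:gain}
An agent in $\U_1$ gains at most $\sup|e|/(2K)$ in expected utility by lying. If $u\in\U_2$ and $|e'|\le\eta\le\rho_k/4$, he gains at most $C_k\,\eta^2/K^2$, where $C_k$ depends only on $k$.
\end{proposition}

\begin{proof}
Fix $\xi$. We compare the truthful outcome of the search with every other outcome, which covers all strategies. An aborted run has total gain at most $a/2$. The truthful agent expects at least $a/2$ from the terms $[1]$ alone, and accepts no offer of negative gain. We may thus ignore aborted runs.

Given $x_1,\dots,x_a$, the expected total gain is at most $\sum_i\bigl(g(x_i)+\int g_+\,d\Lambda_i\bigr)$, with equality for the truthful agent. Fix $i$ and drop it from the notation. Since $g_+=g+g_-$, the $i$th term equals, up to a constant independent of the answers,
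\[\Pi(x)=\theta S(x)+(1-\theta)\bigl(e(x)-H(x)\bigr),\]
where
\[
S(x)=g(x)+\sum_{y\in G\cap(x,1]}g_+(y),\qquad H(x)=\int g_-(x+t)\kappa(t)\,dt .
\]
For $x\ge c$ we have $H(x)=0$. For $x<c$, Fubini's theorem and (iii) give
\begin{equation}\label{eq:H}
H(x)=\int_x^cF(y-x)\,du(y)\ge0 .
\end{equation}
Moreover, for $x\in G$,
\begin{equation}\label{eq:S}
S(x^*)-S(x)=
\begin{cases}
\sum_{y\in G\cap[x^*,x)}g(y)&\text{if }x\ge x^*,\\
|g(x)|&\text{if }x<x^*,
\end{cases}
\end{equation}
which is nonnegative. Hence $\Pi(x)-\Pi(x^*)\le2\sup|e|$. Summing over the $a$ rounds and dividing by $4aK$ proves the first claim.

For the second claim, concavity gives $|g(y)|\ge|y-c|/2$ on $[0,1]$ and $u'\ge1/2$ on $(0,c]$. The spacing of $G$ is $\theta/K$. Put
\[Q=\theta\sum_{y\in G}\left(\frac\eta K-\frac{|y-c|}2\right)_+ .\]
If $x\ge x^*$, then \eqref{eq:S} gives
\[\Pi(x)-\Pi(x^*)\le\theta\sum_{y\in G\cap[x^*,x)}\left(\frac\eta K-g(y)\right)\le Q.\]
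If $x<x^*$, put $t=c-x>0$, so that $x^*-x\le t+\theta/K$. By \eqref{eq:H} and (iii), $H(x)\ge(\rho_k/4)\min\{Kt^2,t\}$. Therefore
\[
\Pi(x)-\Pi(x^*)\le\theta\left(\frac\eta K-\frac t2\right)+(1-\theta)\bigl(\eta t-H(x)\bigr)\le Q+\frac{\eta^2}{\rho_kK}.
\]
The grid is uniformly shifted, so $\E_\xi Q=K\int(\eta/K-|t|/2)_+\,dt=2\eta^2/K$. Sum over the rounds and divide by $4aK$ as before.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $K_\U(\tau)\ge1/\eps$, use the fixed list. Otherwise it suffices to make the design above $\tau$-IC with some $K=\Theta(K^*)$, since its length $4aK$ then has the required order. In each case we apply Proposition~\ref{prop:gain}.

\emph{The classes $\U_1$ and $\U_2$.} Take $k=0$, so that $\kappa$ is the uniform density on $[0,1/K]$. In $\U_1$ we have $|e|\le1$, and lying gains at most $1/K$. In $\U_2$ the utility is $8$-Lipschitz on $[1/8,1]$. Hence $|e|\le8/K$, and lying gains at most $4/K^2$.

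\emph{The class $\U_r$, $3\le r<\infty$.} Take $k=r-3$. For $1\le j<r$, the function $|u^{(j)}|$ is nonincreasing, so
\[\tfrac x2\,|u^{(j)}(x)|\le|u^{(j-1)}(x)-u^{(j-1)}(x/2)|.\]
By induction, $|u^{(r-1)}|=O(1)$ on $[1/8,1]$, uniformly over the class. Expand $u'(x+t)$ to degree $r-3$ in $t$. Properties (i) and (ii) give $|e'|=O(w^{r-2})=O(K^{2-r})$. Once $K$ exceeds a constant, the second part of the proposition applies, and lying gains $O(K^{2-2r})$.

\emph{The class $\U_\infty$.} Take $k\ge1$ and $K=3(k+1)^2$. The function $1-u(1-t)$ and all its derivatives are nonnegative on $[0,1)$. By Bernstein's theorem, such a function equals its Maclaurin series there \cite[Chapter IV]{Wid41}. The coefficients are nonnegative and sum to at most $1$. So $u$ is within $(7/8)^{k+1}$ of a polynomial of degree $k$ on $[1/8,1]$. By (i) and (ii), $|e|\le K(7/8)^{k+1}$. Lying therefore gains at most $(7/8)^{k+1}$, and we can take $k=\Theta(\log(1/\tau))$.
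\end{proof}

\subsection{A matching lower bound}

We return to the notation of Section~\ref{sec:exactlb}, and put $J=[1/4,5/16]$. The proof has two parts. Incentive compatibility limits the number of offers that a typical agent accepts just above his certainty equivalent. Learning requires many such offers.

For a function $\psi$, let $\|\psi\|$ be the infimum of $\sum_{i\ge1}|\beta_i|$ over finite representations $\psi=\beta_0+\sum_{i\ge1}\beta_iv_i$ on $[1/4,1]$ in which every $v_i$ is admissible. We use functions of bounded norm to detect mass near $c$.

\begin{lemma}\label{lem:test}
Let $h\ge\sqrt\tau$, and let $\ell\le1/16$ be a positive integer multiple of $h$. Let $\Psi:[0,\infty)\to[0,1]$ be nonincreasing. Suppose that $\psi$ is continuous, that $0\le\psi\le\Psi$ on $[0,1]$, and that the shifts $\psi_c(x)=\psi(x-c)$ satisfy $\|\psi_c\|\le R$ for $c\in J$. Then
\[
\int_J\int\psi_c\,d\mu_c\,dc\le\Psi(\ell)+2h+2\int_0^\infty\Psi+48Rh\ell .
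\]
\end{lemma}

\begin{proof}
For $1/4\le y\le3/8-h$, put $q(y)=m(y)-m(y+h)$ and $D(y)=q(y)+9h$. Lemma~\ref{lem:step} gives $q(y)\ge-4h$, so $D(y)\ge|q(y)|+h$. With $\gamma=1/8$, the same lemma and linearity give, for $y\ge c$,
\[
\int\psi_c\,d(\mu_y-\mu_{y+h})\le\psi_c(y)q(y)+24R\bigl(h|q(y)|+\tau\bigr)\le\bigl(\Psi(y-c)+24Rh\bigr)D(y).
\]
Sum this over $y=c+jh$ for $0\le j<\ell/h$. Since $\mu_{c+\ell}$ is supported on $[c+\ell,1]$,
\[
\int\psi_c\,d\mu_c\le\Psi(\ell)+\sum_{j<\ell/h}\bigl(\Psi(jh)+24Rh\bigr)D(c+jh).
\]
Because $0\le m\le1$, we have $\int_Jq(c+jh)\,dc\le h$, and so $\int_JD(c+jh)\,dc\le2h$. Integrate over $J$ and use $h\sum_j\Psi(jh)\le h+\int_0^\infty\Psi$.
\end{proof}

\begin{proposition}\label{prop:local}
For each class in Theorem~\ref{thm:main} there is a constant $C_1\ge48$ with the following property. If a design is $\tau$-IC for $\U$, and $K$ is an integer with $C_1\le K\le K_\U(\tau)/C_1$, then
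\begin{equation}\label{eq:local}
\int_J\mu_c\bigl([c,c+1/K]\bigr)\,dc\le C_1/K .
\end{equation}
\end{proposition}

\begin{proof}
\emph{The class $\U_1$.} Let $c\in J$ and $s=c+2/K$. There are utilities with certainty equivalent $c$ whose gains converge pointwise on $[c,1]$ to $\frac12\mathbf{1}_{[s,1]}$. Applying \eqref{eq:ic} with $c'=s$ gives $\mu_c([s,1])\ge m(s)-2\tau$. Thus
\[\mu_c([c,s))\le m(c)-m(c+2/K)+2\tau.\]
The integral over $J$ is $O(1/K)$, because $\tau\le1/K$.

\emph{The class $\U_r$, $2\le r<\infty$.} Let $\phi$ be a smooth probability density supported in $[2,3]$, and put
\[\psi(t)=3^{1-r}\int(s-Kt)_+^{r-1}\phi(s)\,ds .\]
This function is smooth, and $(-1)^j\psi^{(j)}\ge0$ for $0\le j\le r$. It is at most $1$ for $t\ge0$, at least $3^{1-r}$ for $t\le1/K$, and zero for $t\ge3/K$. Also $\psi_c(0)\le K^{r-1}$.

Since $v_5(1/4)>2/3$, the function
\[v=\tfrac34v_5+\tfrac14\bigl(1-\psi_c/\psi_c(0)\bigr)\]
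is admissible. As $\psi_c=\psi_c(0)(1-4v+3v_5)$, we get $\|\psi_c\|\le7K^{r-1}$. Apply Lemma~\ref{lem:test} with $\Psi=\psi$, $\ell=3/K$, and $h=K^{1-r}$. The condition $h\ge\sqrt\tau$ holds because $K\le\tau^{-1/(2r-2)}$. Every term in the bound is $O(1/K)$, and \eqref{eq:local} follows.

\emph{Classes between $\B$ and $\U_\infty$.} Let $k=\lfloor\sqrt K\rfloor$. Let $\Phi$ be the polynomial of degree $k-1$ defined by
\[\Phi(\sin^2\omega)=\left(\frac{\sin k\omega}{k\sin\omega}\right)^2 .\]
On $[0,1]$ it satisfies $0\le\Phi(z)\le\min\{1,1/(k^2z)\}$. On $[0,1/k^2]$ it is at least $4/\pi^2$. Put
\[\psi(t)=e^{-3t}\,\Phi(1-e^{-t})^2,\qquad\Psi(t)=\min\{1,\,4/(k^2t)^2\}.\]
For $t\in[0,1]$ we have $t/2\le1-e^{-t}\le t$. Hence $0\le\psi\le\Psi$ there, and $\psi$ is bounded below by a positive absolute constant on $[0,1/K]$. Also $\int_0^\infty\Psi=4/k^2$.

The polynomial $\Phi(1-y)^2$ has degree less than $2k$ and is bounded by $1$ on $[0,1]$. Its coefficients therefore have absolute sum $e^{O(k)}$.\footnote{Its coefficients in the shifted Chebyshev basis are at most $2$ in absolute value. The coefficients of the $j$th shifted Chebyshev polynomial have absolute sum at most $6^j$.} Substituting $y=e^ce^{-x}$ expresses $\psi_c$ in terms of the functions
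\[e^{-jx}=1-(1-e^{-j})v_j(x),\qquad 3\le j\le2k+1.\]
So $\|\psi_c\|\le R$ for an integer $R=e^{O(k)}$.

Take $\ell=1/16$ and $h=\ell/(KR)$. Then $1/h=e^{O(\sqrt K)}$. If $C_1$ is large enough, $K\le\log^2(1/\tau)/C_1$ therefore implies $h\ge\sqrt\tau$. Every term in Lemma~\ref{lem:test} is again $O(1/K)$.
\end{proof}

\begin{lemma}\label{lem:eggs}
Let $K$ be an integer with $2\le K\le1/(100\eps)$. A design of length $T$ that $(\eps,1/3)$-learns and satisfies \eqref{eq:local} has $T=\Omega(K\log(1/\eps)/\log K)$.
\end{lemma}

\begin{proof}
Draw $c$ uniformly from $J$. Let $Z$ count the offers in $[c,c+1/K]$ that the truthful agent accepts. By \eqref{eq:count} and \eqref{eq:local}, $\E Z\le16C_1T/K$. Put $a=\lfloor48C_1T/K\rfloor$. By Markov's inequality, with probability at least $1/3$ we have both $Z\le a$ and an accurate estimate. Fix the coins of the design so that this holds for a set of values of $c$ of measure at least $1/48$.

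Let $p=\lceil Kc\rceil/K$. The agent accepts every offer that is at least $p$. The transcript is therefore determined by $p$ and by the set of questions in which he accepts an offer below $p$. There are at most $Z$ such questions, and at most $K$ values of $p$. Each transcript is accurate on an interval of length $2\eps$, so
\[2\eps K\sum_{i\le a}\binom Ti\ge\frac1{48}.\]
Since $K\le1/(100\eps)$, this forces $a\ge1$. The definition of $a$ then gives $T\le aK$, so the sum is at most $(eK)^a$. Hence $(eK)^{2a}\ge1/(96\eps)$. As $\eps\le1/200$, we obtain $a=\Omega(\log(1/\eps)/\log K)$. Finally, $T\ge aK/(48C_1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $K=\lfloor\min\{K_\U(\tau)/C_1,\,1/(100\eps)\}\rfloor$. If $K\ge C_1$, then $K=\Theta(K^*)$, and we combine Proposition~\ref{prop:local} with Lemma~\ref{lem:eggs}. Otherwise $K^*=O(1)$, and the claim is $T=\Omega(\log(1/\eps))$. For fixed coins there are at most $2^T$ transcripts, so averaging over $c\in I$ gives $2^T\cdot2\eps\ge1/6$. Together with $T\ge1$, this proves the claim.
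\end{proof}

\section{Concluding remarks}

Under uniform random payment, the value of adaptivity in a truthful price list depends on what the experimenter assumes about utility beyond the number that she is measuring. CRRA permits logarithmic length with exact incentives, while Bell's two-parameter family forces length of order $1/\eps$. With approximate incentives, the optimal length is determined by how many derivatives of utility have a known sign.

Our lower bounds concern questions of the form ``$x$ or $L$?'', each of which has a chance of at least $1/T$ of being paid. They do not constrain designs with richer questions, or designs in which some questions are never paid. Our fast designs use random offers, and we have not optimized their constants. We leave open the optimal length of deterministic designs, and the corresponding tradeoff for the adaptive convex budgets of \cite[Section 2]{EP20}.

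\begin{thebibliography}{AHLR06}

\bibitem[ACH18]{ACH18} Y.~Azrieli, C.~P. Chambers, and P.~J. Healy. Incentives in experiments: A theoretical analysis. \emph{Journal of Political Economy}, 126, 2018.

\bibitem[AHLR06]{AHLR06} S.~Andersen, G.~W. Harrison, M.~I. Lau, and E.~E. Rutstr\"om. Elicitation using multiple price list formats. \emph{Experimental Economics}, 9, 2006.

\bibitem[ARS13]{ARS13} K.~Amin, A.~Rostamizadeh, and U.~Syed. Learning prices for repeated auctions with strategic buyers. In \emph{NIPS}, 2013. arXiv:1311.6838.

\bibitem[BDM64]{BDM64} G.~M. Becker, M.~H. DeGroot, and J.~Marschak. Measuring utility by a single-response sequential method. \emph{Behavioral Science}, 9, 1964.

\bibitem[Bel88]{Bel88} D.~E. Bell. One-switch utility functions and a measure of risk. \emph{Management Science}, 34, 1988.

\bibitem[CP96]{CP96} J.~Caball\'e and A.~Pomansky. Mixed risk aversion. \emph{Journal of Economic Theory}, 71, 1996.

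\bibitem[EP20]{EP20} F.~Echenique and S.~Prasad. Incentive compatible active learning. In \emph{ITCS}, 2020. arXiv:1911.05171.

\bibitem[Har86]{Har86} G.~W. Harrison. An experimental test for risk aversion. \emph{Economics Letters}, 21, 1986.

\bibitem[HL02]{HL02} C.~A. Holt and S.~K. Laury. Risk aversion and incentive effects. \emph{American Economic Review}, 92, 2002.

\bibitem[JBB+21]{JBB+21} C.~Johnson, A.~Baillon, H.~Bleichrodt, Z.~Li, D.~van Dolder, and P.~P. Wakker. Prince: An improved method for measuring incentivized preferences. \emph{Journal of Risk and Uncertainty}, 62, 2021.

\bibitem[Kal18]{Kal18} N.~Kalinin. New mechanism for repeated posted price auction with a strategic buyer without discounting. arXiv:1806.02661, 2018.

\bibitem[Mye81]{Mye81} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6, 1981.

\bibitem[Sav71]{Sav71} L.~J. Savage. Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association}, 66, 1971.

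\bibitem[Sze75]{Sze75} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem[Wid41]{Wid41} D.~V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.

\end{thebibliography}

\end{document}
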